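# A SHORT PERCEPTRON PROOF OF TEST ERROR GUARANTEES FOR BATCH-NORMALIZED SHALLOW RELU NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Anonymous (n.d.) states that stochastic gradient descent (SGD) on a two-layer ReLU network with Batch Norm, of width $\tilde{\mathcal O}(1/\gamma^2)$, reaches test error $\mathcal O(1/(\gamma^2t))$ on data with margin $\gamma$. We give a short proof. Almost all of the margin must belong to the outer layer, so Novikoff's perceptron argument applies to that layer alone, and the resulting mistake bound keeps the other layers near initialization. We obtain the stated width, test error and displacement bounds with their stated constants. The step size must be corrected: we show that the theorem is false with the printed value, and prove it on an interval containing every step size that the original argument can use. The same lemma gives a corrected guarantee for gradient descent (GD).

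## 1 INTRODUCTION

Batch normalization (Ioffe & Szegedy, 2015) divides each preactivation by a factor that changes during training. If this factor shrinks, gradients can become large, so analyses of unnormalized networks do not carry over directly. Anonymous (n.d.), henceforth *the source*, addresses this difficulty for two-layer networks under a margin condition. Its proof builds a reference parameter and tracks a rescaled distance to it across all three layers. This requires alignment estimates for every layer, convexity of the loss, and an auxiliary perceptron argument.

We show that the perceptron argument suffices by itself. The network is linear in its outer layer, and the other parameters only determine the features that this layer sees. While the features stay near their initial values, the outer layer makes few soft mistakes. The features move only in proportion to those mistakes, so one induction proves both claims.

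## 1.1 CONTRIBUTIONS

1. **Section 1.4: The outer layer carries the margin.** The source's margin is a sum $\gamma_a+\gamma_c$ over two layers. Cauchy–Schwarz forces $\gamma_c\le\gamma/15$. After discarding $\gamma_c$, we never need to compare activation patterns.

2. **Section 2: SGD and GD.**

   (a) **Test error for SGD.** Theorem 2.1 is the source's main theorem with the step size corrected. The proof uses no reference parameter, rescaled potential, convexity or Freedman inequality, and no lemma of the source.

   (b) **Test error for GD.** Theorem 2.2 follows from the same mistake bound and a textbook Rademacher estimate.

   (c) **Corrections are necessary.** Proposition 2.3 gives counterexamples to both theorems as printed in the source.

## 1.2 RELATED WORK

**Normalized networks.** Arora et al. (2019) study convergence to stationary points, Dukler et al. (2020) the training error under weight normalization, and Cao et al. (2023) the implicit bias of Batch Norm in linear models. We know of no argument for the present guarantee other than the source's. From it we keep the idea of confining the inner layer to a small ball, on which no normalization factor drops by more than half.

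**Perceptron arguments.** Comparing a linear lower bound on the weights with an upper bound on their squared norm is due to Novikoff (1962). Brutzkus et al. (2018) and Frei et al. (2021) apply this to leaky ReLU networks, and Musat & Boumal (2026) apply it to logistic regression without a reference parameter. The source descends from Ji & Telgarsky (2020) and Telgarsky (2022), which do use one. Bounding displacement by the summed loss derivatives appears in Ji & Telgarsky (2020). Our passage from mistakes to test error is the standard online-to-batch conversion (Littlestone, 1989).

**Learning in the outer layer.** Daniely (2017) and Yehudai & Shamir (2019) treat the motion of hidden layers as a perturbation of a linear problem. Cao & Gu (2020) assume a margin for the outer layer's features. What we add is the reduction of the source's margin to this case, and estimates that close the induction at the source's width.

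## 1.3 NOTATION

**Problem setting and norms.** Fix $\delta\in(0,1/20)$ and a number of steps $t$. A dataset $\{(x_i,y_i)\}_{i\in[n]}\subset\mathbb R^d\times\{\pm1\}$ has input mean $\mu$ and covariance $\Sigma$. We write $\bar x=x-\mu$, and assume $\|\bar x\|\le1$ on the dataset and on the support of the distribution $\mathcal D$. Norms are Euclidean, or Frobenius for matrices. For a fixed $\epsilon\ge0$, let $N(v)=\sqrt{v^\top\Sigma v+\epsilon}$.

**Initialization and architecture.** With $\sigma$ the ReLU and $W=(a,c,V)$, put $U=(a,c)$, $\theta=(c,V)$, and
$$h(x;v)=\frac{\langle v,\bar x\rangle}{N(v)},\qquad \phi(x;\theta)=\big(\sigma(c_j\,h(x;v_j))\big)_{j\in[m]},\qquad f(x;W)=\langle a,\phi(x;\theta)\rangle .$$
Where $N$ vanishes, set $h$ and its gradient to zero. Independently of each other and of all data, $a_0\sim\mathcal N(0,I_m/m)$ and $v_{0,j}\sim\mathcal N(0,I_d/d)$, while $c_0=\mathbf 1$. When $x$ is understood, $h_j:=h(x;v_{0,j})$. The test error is $\mathrm{err}(W)=\Pr_{\mathcal D}(yf(x;W)\le0)$.

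**SGD and GD.** The logistic loss has derivative $-q$, where $q(p)=1/(1+e^p)$. Let $\widehat{\mathbb E}_s$ denote the average over the examples used in step $s$. All layers are trained:
$$W_{s+1}=W_s+\eta\,\widehat{\mathbb E}_s\big[q(yf(x;W_s))\,y\,\partial_Wf(x;W_s)\big],\qquad Q_s:=\widehat{\mathbb E}_s\,q(yf(x;W_s)).$$
Derivatives follow the chain rule with any values $\sigma'(0)\in[0,1]$, which covers the Clarke differential.

GD uses the whole dataset in each step. SGD uses one example per step, and given the dataset these examples are i.i.d. from $\mathcal D$. The source's martingale step (its Lemma E.2) needs the same independence. A *training example* is one used in the first $t$ steps; there are at most $nt$ of them.

We write $K$ for the source's $\epsilon_N$ and, as its proofs do, take $K\ge1$.

**Assumption 1.1.** *With probability at least $1-\delta$, every $j\in[m]$ has $N(v_{0,j})\ge1/K$.*

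## 1.4 MARGIN FOR BATCH-NORMALIZED NETWORKS

Let $\gamma_a,\gamma_c\ge0$ be constants with $\gamma=\gamma_a+\gamma_c>0$, and put $\rho:=\gamma\sqrt m$.

**Assumption 1.2** (definition of $\gamma$). *With probability at least $1-\delta$, there are $\vec a,\vec c\in\mathbb R^m$ of norm at most $1$, and $u_1,\dots,u_m\in\mathbb R^d$ with*
$$\sum_j\Big\|u_j-\frac{v_{0,j}}{N(v_{0,j})}\Big\|^2\le\Big(\frac{\rho}{32}\Big)^2,$$
*such that every training example satisfies*
$$y\sum_j\vec a_j\,\sigma(\langle u_j,\bar x\rangle)\ge\gamma_a\sqrt m,\qquad y\sum_j\vec c_j\,a_{0,j}\,o_j\langle u_j,\bar x\rangle\ge\gamma_c\sqrt m .$$
*The numbers $o_j=o_j(x)\in[0,1]$ stand for ReLU derivatives and may be arbitrary.*

This is the source's assumption in the form its proofs use, namely its eq. (28). Its first display of the assumption omits $y$ and $\sqrt m$. The choice $u_j=v_{0,j}/N(v_{0,j})$ gives the gradient features at $W_0$.

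Let $E$ be the event that the conclusions of both assumptions hold, $\|a_0\|\le3/2$, and $\max_j\|v_{0,j}\|\le3/2$. On $E$ we have $|h_j|\le3K/2$.

**Proposition 1.1.** *Suppose $\rho\ge2^7K$ and $m\le\delta e^{d/8}$. Then $\gamma_c\le\gamma/15$ and $\gamma\le2K$. On $E$, every training example satisfies $y\langle\vec a,\phi(x;\theta_0)\rangle\ge3\rho/4$.*

The proof is in Appendix A. The first inequality agrees with the source's CIFAR-10 experiment, in which $\gamma_c$ is very small.

## 2 FORMAL STATEMENTS AND PROOF SKETCHES

**Theorem 2.1** (Stochastic Gradient Descent Guarantees). *Suppose Assumptions 1.1 and 1.2 hold, and*
$$m\in\left[\frac{2^{29}K^3\ln^{3/2}(5nt/\delta)}{\gamma^2},\ \delta e^{d/8}\right],\tag{1}$$
$$\eta\in\left[\frac{\ln(5nt/\delta)}{64K^3m},\ \frac{\gamma^{4/3}}{2^{12}K^4m^{1/3}}\right].\tag{2}$$
*With probability at least $1-5\delta$, the SGD iterates satisfy*

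1. *the test error bound*
$$\min_{s<t}\mathrm{err}(W_s)\le\frac1t\sum_{s<t}\mathrm{err}(W_s)\le\frac{2^{15}K^4}{\gamma^2t}+\frac{2\ln(1/\delta)}t;$$
2. *the displacement bounds*
$$\max_{s\le t}\|U_s-U_0\|\le R:=\frac{\gamma^{1/3}m^{1/6}}{27K},\qquad\max_{s\le t}\|V_s-V_0\|\le\frac1{2K}.$$

**The step size.** The source prints $\eta_0=1/(28K\gamma^{2/3}m^{1/3})$, for which item 2 can fail after one step (Proposition 2.3). The proof of its Theorem E.5 instead relies on the inequalities $2^{13}\eta K^4\sqrt m/\gamma\le R/8$ and $4R/(\eta\gamma\sqrt m)\le2^{22}K^4/\gamma^2$. Together they say
$$\eta\in[2^{-20},2^{-16}]\cdot\frac{\gamma^{4/3}}{27K^5m^{1/3}} .$$
Interval (2) contains this whole range, since by (1) its left endpoint is at most $\gamma^{4/3}/(2^{25}K^5m^{1/3})$. For polynomially larger widths, item 1 also holds at $\eta_0$ (Remark D.2).

The proof, given in Appendices A–D, has three steps. Let $G=\eta\sum_sQ_s$, and ignore factors of $K$.

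1. While $\|\theta-\theta_0\|\le1/(2K)$, the features move by $\mathcal O(1)$, so $\vec a$ still separates them with margin $\rho/2$.

2. Novikoff's two inequalities read $\rho G\lesssim\|a-a_0\|$ and $\|a-a_0\|^2\lesssim\eta+LG$, where $L\approx\ln(nt/\delta)+\eta m$. Hence $G\lesssim L/\rho^2$. Since $\theta$ moves by $\mathcal O(G(1+\|a-a_0\|))$, it stays in its ball.

3. SGD makes at most $2\sum_sQ_s$ mistakes, and Markov's inequality turns this into a test error bound.

Steps 1 and 2 do not depend on how examples are grouped into steps, so they also apply to GD.

**Theorem 2.2** (Gradient Descent Guarantees). *Suppose the hypotheses of Theorem 2.1 hold and the dataset is drawn i.i.d. from $\mathcal D$. With probability at least $1-5\delta$, the GD iterates satisfy item 2 of Theorem 2.1, their training error averaged over $s<t$ is at most $2^{14}K^4/(\gamma^2t)$, and*
$$\min_{s<t}\mathrm{err}(W_s)\le\frac{2^{14}K^4}{\gamma^2t}+\frac{\gamma^{1/3}m^{2/3}+36K\sqrt m+\sqrt{2\ln(1/\delta)}}{\sqrt n}.$$

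For fixed $K$ and the smallest admissible width, this is $\tilde{\mathcal O}\big(1/(\gamma^2t)+1/(\gamma\sqrt n)\big)$. The radius $R$ is the one in the source's appendix version of its GD theorem (Theorem F.4); its main text has $8$. The source's stated GD test error bounds, its eqs. (6) and (54), decay like $1/t$ for fixed $n$, and they cannot be proved.

**Proposition 2.3.** *Let $\delta=10^{-3}$. Each of the following occurs on some instance satisfying Assumptions 1.1 and 1.2 and (1), with probability at least $1/5$. This exceeds the source's failure probability $20\delta$.*

1. *SGD with step size $\eta_0$ has $\|U_1-U_0\|>R$.*
2. *GD with any prescribed step size has, at every $s<t$, a misclassification probability larger than the bounds (6) and (54) of the source.*

## 3 CONCLUSION AND OPEN PROBLEMS

**Larger steps.** We have neither proved nor refuted item 1 of Theorem 2.1 on its own at step size $\eta_0$ and the smallest width in (1). Our bounds do not control the features there.

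**Batch statistics.** Does Theorem 2.1 survive when $\mu$ and $\Sigma$ are computed from the minibatches themselves?

## REFERENCES

Anonymous. Test error guarantees for batch-normalized shallow ReLU networks trained with gradient descent. Manuscript, n.d.

S. Arora, Z. Li, K. Lyu. Theoretical analysis of auto rate-tuning by batch normalization. ICLR, 2019.

A. Brutzkus, A. Globerson, E. Malach, S. Shalev-Shwartz. SGD learns over-parameterized networks that provably generalize on linearly separable data. ICLR, 2018.

Y. Cao, Q. Gu. Generalization error bounds of gradient descent for learning over-parameterized deep ReLU networks. AAAI, 2020.

Y. Cao, D. Zou, Y. Li, Q. Gu. The implicit bias of batch normalization in linear models and two-layer linear convolutional neural networks. arXiv:2306.11680, 2023.

A. Daniely. SGD learns the conjugate kernel class of the network. NeurIPS, 2017.

Y. Dukler, Q. Gu, G. Montúfar. Optimization theory for ReLU neural networks trained with normalization layers. ICML, 2020.

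S. Frei, Y. Cao, Q. Gu. Provable generalization of SGD-trained neural networks of any width in the presence of adversarial label noise. arXiv:2101.01152, 2021.

S. Ioffe, C. Szegedy. Batch normalization: Accelerating deep network training by reducing internal covariate shift. ICML, 2015.

Z. Ji, M. Telgarsky. Polylogarithmic width suffices for gradient descent to achieve arbitrarily small test error with shallow ReLU networks. ICLR, 2020.

N. Littlestone. From on-line to batch learning. COLT, 1989.

M. Mohri, A. Rostamizadeh, A. Talwalkar. *Foundations of Machine Learning*, 2nd ed. MIT Press, 2018.

A.-A. Musat, N. Boumal. Gradient descent reaches arbitrary accuracy in a fixed number of large steps on multiclass logistic regression. arXiv:2610.26748, 2026.

B. Neyshabur, R. Tomioka, N. Srebro. Norm-based capacity control in neural networks. COLT, 2015.

A. Novikoff. On convergence proofs on perceptrons. Symposium on the Mathematical Theory of Automata, 1962.

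M. Telgarsky. Feature selection with gradient descent on two-layer networks in low-rotation regimes. arXiv:2208.02789, 2022.

G. Yehudai, O. Shamir. On the power and limitations of random features for understanding neural networks. arXiv:1904.00687, 2019.

## A ALIGNMENT

We use the standard Gaussian concentration bound
$$\Pr(\|g\|>3/2)\le e^{-k/8}\qquad\text{for } g\sim\mathcal N(0,I_k/k).\tag{3}$$

*Proof of Proposition 1.1.* On $E$ we have $\|u_j\|\le3K/2+\rho/32$, so Cauchy–Schwarz gives
$$\gamma_c\sqrt m\le\|\vec c\|\,\|a_0\|\max_j\|u_j\|\le\frac{9K}4+\frac{3\rho}{64}\le\frac\rho{15}.$$
Since $\sigma$ is $1$-Lipschitz,
$$\tfrac32K\sqrt m\ \ge\ y\langle\vec a,\phi(x;\theta_0)\rangle\ \ge\ \gamma_a\sqrt m-\frac\rho{32}\ \ge\ \frac{3\rho}4 ,$$
and so $\gamma\le2K$.

The two claims about constants follow once $E$ is nonempty. By (3), some $\|v_{0,j}\|$ exceeds $3/2$ with probability at most $me^{-d/8}\le\delta$. Thus
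$$\Pr(E^c)\le3\delta+\Pr(\|a_0\|>3/2),\tag{4}$$
which is at most $3\delta+4/9<1$ by Markov's inequality. $\square$

## B GAUSSIAN CONCENTRATION

In Lemmas B.1, C.1 and D.1, both assumptions hold, $m\le\delta e^{d/8}$, and $L$ is any number with
$$L\ge\max\{\ln(5nt/\delta),\ \eta K^2m\},\qquad\rho^2\ge2^{14}K^3L^{4/3}.\tag{5}$$
Then $L\ge4$. Since $\gamma\le2K$, we also have $m\ge2^{12}KL$ and $\eta\rho^2\le4L$.

Define
$$\lambda=\max\{\|\Sigma\|_{\rm op}^{1/2},\,1/K\}\le1,\qquad\beta=3\sqrt{K/\lambda},$$
so that $3\le\lambda\beta\le\beta\le3K$ and $\lambda\beta^2=9K$. We track $\lambda$ only to obtain $K^3$ rather than $K^4$ in the width.

**Lemma B.1.** *With probability at least $1-4\delta$, the event $E$ holds and every training example satisfies*
$$\sum_ja_{0,j}^2h_j^2\le\beta^2,\qquad|f(x;W_0)|\le\beta L.$$

*Proof.* Condition on the data, fix an example, and let $H_j=\min\{|h_j|,2K\}$. On $E$ we have $H_j=|h_j|$.

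We first show $\mathbb EH_j^2\le4K/\lambda$. This is immediate if $\lambda=1/K$. Otherwise $N(v)\ge\lambda|\langle v,w\rangle|$ for a top unit eigenvector $w$ of $\Sigma$. Project $v_{0,j}$ onto a plane containing $w$ and $\bar x$. The projection makes a uniform angle $\psi$ with $w$, and $|h_j|\le1/(\lambda|\cos\psi|)$. For $z\in[0,1]$ we have $\Pr(|\cos\psi|\le z)=\frac2\pi\arcsin z\le z$, so
$$\mathbb EH_j^2=\int_0^{2K}2\tau\Pr(|h_j|>\tau)\,d\tau\le\int_0^{2K}\frac2\lambda\,d\tau=\frac{4K}\lambda .$$

A standard Gaussian $g$ has $\mathbb Ee^{zg^2/2}=(1-z)^{-1/2}\le1+z$ for $z\in[0,1/2]$. Take $g=\sqrt m\,a_{0,j}$ and $z=H_j^2/(8K^2)$. By independence, $S=\sum_ja_{0,j}^2H_j^2$ satisfies $\mathbb Ee^{mS/(16K^2)}\le e^{m/(2K\lambda)}$. Markov's inequality gives
$$\Pr(S>9K/\lambda)\le e^{-m/(16K\lambda)}\le e^{-L}.$$

Hoeffding's inequality over the signs of the $a_{0,j}$ gives $f(x;W_0)^2\le2L\sum_ja_{0,j}^2h_j^2$ except with probability $2e^{-L}$, and $2L\le L^2$. By (3), (4) and a union bound, the total failure probability is at most $3\delta+e^{-m/8}+3nte^{-L}\le4\delta$. $\square$

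## C NORMALIZATION FACTORS

Let $\Theta=\{\theta:\|\theta-\theta_0\|\le1/(2K)\}$. Everything we need on this ball follows from one Lipschitz estimate per neuron.

**Lemma C.1.** *On the event of Lemma B.1, let $\theta\in\Theta$, let $(x,y)$ be a training example, and put $z=y\phi(x;\theta)$. Then, for every $a\in\mathbb R^m$,*
$$\langle\vec a,z\rangle\ge\rho/2,\qquad\|z\|\le2K\sqrt m,\qquad|\langle a_0,z\rangle|\le3\beta L,$$
$$\|\partial_\theta f(x;a,\theta)\|\le12\lambda\beta K+20\lambda K^2\|a-a_0\|.$$

*Proof.* The map $N(v)=\|(\Sigma^{1/2}v,\sqrt\epsilon)\|$ is $\lambda$-Lipschitz. On $\Theta$ we therefore have
$$N(v_j)\ge\frac{N(v_{0,j})}2\ge\frac1{2K},\qquad|h(x;v_j)|\le2|h_j|+1,\qquad|c_j|\le\frac32 .\tag{6}$$
Hence $\nabla_vh=(\bar x-h\nabla N)/N$ has norm at most $4K(1+\lambda|h_j|)$. Since $\lambda K\ge1$, the gradient of $(c_j,v_j)\mapsto c_jh(x;v_j)$ has norm at most
$$2|h_j|+1+6K(1+\lambda|h_j|)\le\Lambda_j:=8K(1+\lambda|h_j|).$$
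So $\phi_j$ is $\Lambda_j$-Lipschitz in $(c_j,v_j)$, where
$$\max_j\Lambda_j\le20\lambda K^2,\qquad\|(a_{0,j}\Lambda_j)_j\|\le8K(3/2+\lambda\beta)\le12\lambda\beta K .$$

The last claim now follows from $\|\partial_\theta f\|\le\|(a_j\Lambda_j)_j\|$. Moreover, $\Delta=\phi(x;\theta)-\phi(x;\theta_0)$ satisfies $\|\Delta\|\le10K$ and, by Cauchy–Schwarz, $|\langle a_0,\Delta\rangle|\le6\lambda\beta$. Thus
$$\langle\vec a,z\rangle\ge\tfrac34\rho-10K,\qquad\|z\|\le\tfrac32K\sqrt m+10K,\qquad|\langle a_0,z\rangle|\le\beta L+6\beta .$$
These give the first three claims, because $\rho\ge2^7K$, $m\ge2^{12}$ and $L\ge4$. $\square$

## D STOCHASTIC GRADIENT DESCENT

**Lemma D.1** (mistake bound). *On the event of Lemma B.1, both SGD and GD satisfy, for all $s\le t$,*
$$\sum_{r<s}Q_r\le\frac{102KL}{\eta\rho^2},\qquad\|a_s-a_0\|\le\frac{51KL}\rho,\qquad\theta_s\in\Theta .$$

*Proof.* Put $b_s=a_s-a_0$ and $G_s=\eta\sum_{r<s}Q_r$. Fix $s\le t$ and assume inductively that $\theta_r\in\Theta$ for all $r<s$. For an example used in step $r<s$, write $z=y\phi(x;\theta_r)$ and $p=\langle a_r,z\rangle$. The outer layer makes the perceptron update
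$$b_{r+1}=b_r+\eta\,\widehat{\mathbb E}_r[q(p)z].$$

By Lemma C.1,
$$\|b_s\|\ge\langle\vec a,b_s\rangle\ge\rho G_s/2.\tag{7}$$
For the upper bound, note that $q(p)(p-L)\le e^{-p}\max\{p-L,0\}\le e^{-L}\le1/t$. Lemma C.1 and $Q_r\le1$ then give
$$\begin{aligned}\|b_{r+1}\|^2-\|b_r\|^2&=2\eta\,\widehat{\mathbb E}_r\big[q(p)(p-\langle a_0,z\rangle)\big]+\eta^2\big\|\widehat{\mathbb E}_r[q(p)z]\big\|^2\\&\le2\eta/t+\eta Q_r\,(2L+6\beta L+4\eta K^2m)\\&\le2\eta/t+8\beta L\,\eta Q_r .\end{aligned}$$
Sum over $r<s$, and use (7) and $\eta\rho^2\le4L$. The number $X=\rho\|b_s\|$ satisfies $X^2\le8L+16\beta LX$, so $X\le17\beta L$. With (7),
$$\|b_s\|\le17\beta L/\rho,\qquad G_s\le34\beta L/\rho^2.\tag{8}$$
As $\beta\le3K$, this proves the first two claims.

The bounds (8) hold at all earlier times too. By the gradient bound of Lemma C.1, the identity $\lambda\beta^2=9K$, and (5),
$$\|\theta_s-\theta_0\|\le G_s\,\lambda\beta\Big(12K+\frac{340K^2L}\rho\Big)\le\frac{2^{12}K^2L}{\rho^2}+\frac{2^{17}K^3L^2}{\rho^3}\le\frac1{4K}+\frac1{16K}.$$
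So $\theta_s\in\Theta$, which completes the induction. $\square$

*Proof of Theorem 2.1.* Take $L=\max\{\ln(5nt/\delta),\eta K^2m\}$. Conditions (1) and (2) give
$$L\le\frac{\rho^{4/3}}{2^{12}K^2},\qquad L\le64\eta K^3m .$$
The first inequality says $\rho^2\ge2^{18}K^3L^{3/2}$, so (5) holds. With probability at least $1-4\delta$, Lemma D.1 yields
$$\sum_{s<t}Q_s\le\frac{2^{13}K^4}{\gamma^2},\qquad\|a_s-a_0\|\le\frac{51\rho^{1/3}}{2^{12}K}\le\frac R2,\qquad\|\theta_s-\theta_0\|\le\frac1{2K}\le\frac R2 .\tag{9}$$
Here we used $R=\rho^{1/3}/(27K)$ and $\rho^{1/3}\ge2^{29/6}>27$. Item 2 follows.

Let $M_s$ indicate that the example in step $s$ has $yf(x;W_s)\le0$, so that $M_s\le2Q_s$. Given the dataset, the initialization and the earlier examples, $e^{-M_s}$ has mean
$$1-(1-1/e)\,\mathrm{err}(W_s)\le e^{-\mathrm{err}(W_s)/2}.$$
Therefore $\mathbb E\exp\sum_{s<t}\big(\mathrm{err}(W_s)/2-M_s\big)\le1$. By Markov's inequality, with probability at least $1-\delta$,
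$$\sum_{s<t}\mathrm{err}(W_s)\le4\sum_{s<t}Q_s+2\ln(1/\delta).$$
Together with (9), this is item 1. $\square$

**Remark D.2.** For item 1 and the bound on $V$, the upper limit in (2) served only to verify (5). Since $\gamma\le2K$, the printed step size $\eta_0$ gives $L=\eta_0K^2m=K\rho^{4/3}/(28\gamma^2)$. This satisfies (5) once $m\ge2^{69}K^{39}\gamma^{-26}$. For such $m$ in the range (1), both conclusions hold at $\eta_0$ as well.

## E GRADIENT DESCENT

Let $\mathrm{Rad}(\mathcal G)=\mathbb E\sup_{g\in\mathcal G}\frac1n\sum_i\xi_ig(x_i,y_i)$, where the $\xi_i$ are independent uniform signs. We use two facts (Mohri et al., 2018, Theorem 3.3 and Lemma 5.7).

- If $\mathcal G$ is $[0,1]$-valued, then with probability at least $1-\delta$, all $g\in\mathcal G$ satisfy $\mathbb Eg\le\frac1n\sum_ig(x_i,y_i)+2\,\mathrm{Rad}(\mathcal G)+\sqrt{\ln(1/\delta)/(2n)}$.
- Composition with an $l$-Lipschitz function multiplies $\mathrm{Rad}$ by at most $l$.

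*Proof of Theorem 2.2.* The bounds (9) hold for GD too. They give the displacement bounds and, since the training error at step $s$ is at most $2Q_s$, the training error bound.

Fix a unit ball, with center $x_*$, containing the inputs in the support of $\mathcal D$. It also contains $\mu$. The vector $\tilde x=(x-x_*,1)/\sqrt2$ has norm at most $1$, and $\langle v,\bar x\rangle=\langle\tilde v,\tilde x\rangle$ for some $\tilde v$ with $\|\tilde v\|\le2\|v\|$. By (6), (9) and $\|v_j\|\le2$, every $f(\cdot;W_s)$ lies in
$$\mathcal H=\Big\{x\mapsto\sum_j\omega_j\sigma(\langle\nu_j,\tilde x\rangle):\ \|\nu_j\|\le1,\ \|\omega\|_1\le B\Big\},\qquad B=12K\sqrt m\,(3/2+R).$$
This class does not depend on the sample, although $\mu$ and $\Sigma$ do. As in Neyshabur et al. (2015),
$$\mathrm{Rad}(\mathcal H)\le B\,\mathbb E\sup_{\|\nu\|\le1}\Big|\frac1n\sum_i\xi_i\sigma(\langle\nu,\tilde x_i\rangle)\Big|\le\frac{2B}n\,\mathbb E\Big\|\sum_i\xi_i\tilde x_i\Big\|\le\frac{2B}{\sqrt n}.$$
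The middle step removes the absolute value at the cost of a factor $2$, which is valid because $\nu=0$ is allowed, and then applies contraction.

Multiplying by labels leaves $\mathrm{Rad}$ unchanged, and $q$ is $\frac14$-Lipschitz. So, except with further probability $\delta$, all $s<t$ satisfy
$$\mathrm{err}(W_s)\le2\,\mathbb E_{\mathcal D}\,q(yf(x;W_s))\le2Q_s+\frac{2B+\sqrt{2\ln(1/\delta)}}{\sqrt n}.$$
Average over $s$, and use (9) and $2B\le36K\sqrt m+\gamma^{1/3}m^{2/3}$. $\square$

## F COUNTEREXAMPLES TO THE PRINTED STATEMENTS

The proofs above do not depend on this appendix.

*Proof of Proposition 2.3.* Take $\epsilon=K=1$, so that Assumption 1.1 always holds. Let $\gamma=\gamma_a=1/(12d^2)$ and $m=d^6$, with $d\to\infty$. Condition (1) holds for large $d$ whenever $\ln(nt)=\mathcal O(d)$.

Suppose $\mathcal D$ has at most $2d$ atoms, and a unit vector $w$ satisfies $y\langle w,\bar x\rangle\ge1/d$ on all of them. Choose
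$$\vec c=0,\qquad u_j=\frac{v_{0,j}}{N(v_{0,j})},\qquad\vec a_j=\frac{\langle w,v_{0,j}\rangle N(v_{0,j})}{3\sqrt m}.$$
Then $\|\vec a\|\le1$ when all $\|v_{0,j}\|\le3/2$. By the symmetry $v\mapsto-v$, the variables $y\langle w,v_{0,j}\rangle\sigma(\langle v_{0,j},\bar x\rangle)$ have mean $y\langle w,\bar x\rangle/(2d)\ge1/(2d^2)$. Their variance is at most $3/d^2$. By Chebyshev's inequality, their average over $j$ is at least $1/(4d^2)=3\gamma$ on every atom, except with probability $96/d^3$. So Assumption 1.2 holds for large $d$, even on the whole support of $\mathcal D$.

1. Let the dataset consist of $\pm(e_1,1)$ and $\pm(e_1/4,1)$, let $\mathcal D$ be uniform on it, and take $t=2$ and $w=e_1$. On $E$, Proposition 1.1 gives
$$\|\phi(\pm e_1;\theta_0)\|=4\|\phi(\pm e_1/4;\theta_0)\|\ge3\rho .$$
Since $a_0$ is symmetric, with probability at least $1/4$ the first example has $x=\pm e_1$ and $yf(x;W_0)\le0$. Hence, with probability at least $1/4-4\delta$,
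$$\|a_1-a_0\|\ge\tfrac32\eta_0\rho=\tfrac3{56}\rho^{1/3}>\tfrac1{27}\rho^{1/3}=R.$$
The same computation applies to any larger $\gamma$ for which Assumption 1.2 holds.

2. Take $n=d$ and $t=2^{\lfloor d/2\rfloor}$. For signs $\xi_2,\dots,\xi_d$, give mass $d^{-3}$ to each *light* atom $(e_i/2,\xi_i)$, and split the remaining mass equally between $\pm(e_1/2,1)$. With probability $1-o(1)$, the sample contains no light atom and $\|\mu\|\le1/4$. On this event, $w=(1,\xi_2,\dots,\xi_d)/\sqrt d$ has margin at least $1/(4\sqrt d)\ge1/d$, and the GD iterates do not depend on $\xi$.

   For uniformly random $\xi$, the chance that any of these $t$ iterates labels all light atoms correctly is at most $t2^{1-d}=o(1)$. So for some fixed $\xi$, with probability $1-o(1)$, every iterate misclassifies mass at least $d^{-3}$. Both of the source's bounds are at most $\mathrm{poly}(d)/t$, which is smaller for large $d$. $\square$
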